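# The Limits of Regularization in High-dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic models with many features are usually fitted by adding a regularizer to the negative log-likelihood. For Gaussian features, with the number of samples proportional to the number of parameters, Salehi, Abbasi and Hassibi computed the exact error of this method for a given separable convex regularizer. We ask how well the method can do when the regularizer is arbitrary: it may be non-convex, non-separable, discontinuous, and designed with full knowledge of the prior. We prove that no regularizer attains the Bayes error. This holds at every sampling ratio and for every non-degenerate i.i.d. prior with finite moments, including sparse and finite-alphabet priors. It remains true when the data are used to tune the regularization parameter and to choose among exponentially many regularizers. We then determine the best achievable error for a Gaussian prior, at every sampling ratio above a constant that depends on the signal strength. There, optimally tuned ridge is asymptotically the best of all regularizers, and every other optimal regularizer produces the same estimate. Both proofs compare the estimator on pairs of equally likely datasets, which eliminates the regularizer from the problem.

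## 1 Introduction

Logistic regression is the standard model for binary responses. When the number of parameters $p$ is comparable to the number of samples $n$, maximum likelihood performs poorly, and the usual remedy is to add a penalty that expresses what is known about the parameter. The choices range from ridge and $\ell_1$ penalties to best subset selection, alphabet constraints, the negative log-prior, and penalties learned from earlier data.

One might hope that the right penalty extracts all the information in the sample. In linear regression with Gaussian noise and a Gaussian prior this is so, because the ridge estimate is the posterior mean. We show that in logistic regression it is never so.

### 1.1 Prior work

Sur and Candès [16] found the limiting behavior of the logistic maximum likelihood estimate when $n/p$ converges. Salehi, Abbasi and Hassibi [15] extended it to regularized logistic regression (RLR) with separable convex penalties, and Loureiro et al. [10] treated general convex penalties and covariances. Vilucchio et al. [19] cover separable non-convex problems under a stability condition. The Bayes error was computed by Barbier et al. [3].

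Several works optimize over the loss. Bean et al. [4] showed that in unregularized robust regression the best convex loss need not be the negative log-likelihood. Taheri et al. [17] studied the best convex loss under a ridge penalty. Advani and Ganguli [1] and Aubin et al. [2] match Bayes performance by changing both the loss and the penalty. The numerical results of [2] also show that ridge logistic regression can come very close to the Bayes error. These works leave open whether a better penalty alone closes the gap.

For linear regression, Celentano and Montanari [6] and Tan et al. [18] prove lower bounds over classes of convex penalties. For denoising, Gribonval and Nikolova [8] determine when a posterior mean is a penalized estimate, and Liu [9] shows that one penalty cannot reproduce it at two noise levels. We know of no earlier result in the proportional regime that separates all penalties from the Bayes error, or that finds the best of all penalties when it falls short of that error.

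### 1.2 Summary of contributions

Theorem 1 shows that the regularization path of any regularizer, at estimates of order-one size, stays at a positive angle from the posterior mean. Hence the mean-squared error and the classification error exceed their Bayes values by a constant. Theorem 2 shows that, for a Gaussian prior and $n/p$ above a constant, the minimum of the ridge error curve of [15] is the minimum over all regularizers.

No system of equations is available for an arbitrary regularizer. We use only the fact that it is the same function for every dataset. This forces the estimator to be cyclically monotone, a condition familiar from mechanism design [13]. For Theorem 1 we show that permuting features makes the posterior mean violate this condition. For Theorem 2 we apply the condition to rotations of the data and to a resampling of one observation.

## 2 Preliminaries

### 2.1 Notations

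We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $\rho(u)=\log(1+e^u)$ and $\ell(u)=\rho(-u)$, so that $|\ell'''|\le \ell''\le 1/4$. Scalar functions act on vectors entrywise. The standard normal density is $\phi$. The variables $Z$ and $V$ are independent, with densities $\phi(v)$ and $2\phi(v)\rho'(\kappa v)$. The positive constants $C$ and $c$ do not depend on $p$ or on the regularizer, and may change from line to line.

### 2.2 Mathematical Setup

We use the model of [15]. The entries of $\beta^*\in\mathbb R^p$ are i.i.d. with law $\Pi$. We assume that $\Pi$ has finite moments of all orders and is not a point mass, and we let $\kappa^2$ be its second moment. The samples are i.i.d. given $\beta^*$, with
$$x_i\sim\mathcal N(0,I_p/p),\qquad \mathbb P(y_i=1\mid x_i,\beta^*)=\rho'(x_i^T\beta^*),\qquad y_i\in\{0,1\},$$
and $n/p\to\delta\in(0,\infty)$. Let $A$ have rows $a_i=\sqrt p\,(2y_i-1)x_i$. The negative log-likelihood is
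$$L_A(\beta)=\sum_{i=1}^n\ell\big(a_i^T\beta/\sqrt p\big).$$

A *regularizer* is any Borel function $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ that is not identically infinite. It may depend on $n$, $p$ and $\Pi$, but not on the data. An RLR estimate is a global minimizer
$$\hat\beta\in\arg\min_\beta\ \frac1nL_A(\beta)+\frac\lambda pf(\beta).\tag{1}$$
The *path* of $f$ is
$$\mathcal P_f=\{\beta:\ L_A(\beta)\le L_A(\beta')\text{ whenever }f(\beta')\le f(\beta)\}.$$
It contains the solutions of (1) for all $\lambda>0$, and the minimizers of $L_A$ over all sublevel sets of $f$.

An *estimator* is a measurable function of the data and of independent randomness. Let $\mathrm{MSE}(\hat\beta)=\mathbb E|\hat\beta-\beta^*|^2/p$. This is minimized by the posterior mean $\bar\beta=\mathbb E[\beta^*\mid A]$, and we denote the minimum by $\mathrm{mmse}_p$.

## 3 Main Results

We first describe the equations satisfied by the posterior mean, since they explain the obstruction. We then state the main theorem and deduce its consequences for estimation and prediction.

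### 3.1 A nonlinear system for the posterior mean

For $\tau\ge0$ define $J_\tau$ and $\chi_\tau$ by
$$J_\tau(\omega)=\log\mathbb E\rho'(\omega+\sqrt\tau Z),\qquad \chi_\tau\big(\omega+\tau J_\tau'(\omega)\big)=J_\tau'(\omega).$$
For $r>0$ let $\eta_r(x)$ be the mean of the probability measure proportional to $e^{bx-rb^2/2}\Pi(db)$. Its variance is $\eta_r'(x)>0$. We show in the Appendix that, for suitable scalars $\tau,r>0$,
$$\bar\beta\approx\eta_r\Big(\frac1{\sqrt p}A^T\chi_\tau(u)+r\bar\beta\Big),\qquad u=A\bar\beta/\sqrt p.\tag{2}$$
These are the cavity equations of statistical physics [12]; see [14] for related rigorous results.

The gradient of $L_A$ at $t\bar\beta$ involves $A^T\rho'(-tu)$ instead, and $\rho'(-t\,\cdot)$ is never proportional to $\chi_\tau$. If $t\bar\beta$ were a regularized estimate, it would have to satisfy a second system of $p$ equations in addition to (2). A random design admits no common solution.

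### 3.2 No regularizer is Bayes-optimal

**Theorem 1.** *Fix $\Pi$, $\delta$ and $K\ge1$. There are $\varepsilon>0$ and events $\mathcal G_p$ with $\mathbb P(\mathcal G_p)\to1$ such that, for all large $p$, every regularizer $f$ and every estimator $\hat\beta$ satisfy*
$$\mathbb P\Big(\mathcal G_p\cap\Big\{\hat\beta\in\mathcal P_f,\ \ K^{-1}\le\frac{|\hat\beta|}{\sqrt p}\le K,\ \ \angle(\hat\beta,\bar\beta)\le\varepsilon\Big\}\Big)\le e^{-\varepsilon p}.$$

The proof is in Appendix B. Three remarks describe the scope of the result.

**Remark 1 (Penalties that depend on the design).** The independence of $f$ from the data is necessary. Put
$$\Psi(s)=\log\int e^{s^T\beta-\sum_i\rho(x_i^T\beta)}\,\Pi^{\otimes p}(d\beta).$$
Then $\bar\beta=\nabla\Psi(\sum_iy_ix_i)$. So $\bar\beta$ minimizes $L_A(\beta)+\Psi^*(\beta)-\sum_i\rho(x_i^T\beta)$, where $\Psi^*$ is the convex conjugate. This is the mechanism of [8].

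**Remark 2 (The loss is at most a factor of two).** Let $\beta_1,\beta_2,\dots$ be i.i.d. from the prior, and let $T_1<T_2<\cdots$ be an independent unit Poisson process. Set $f(\beta)=\inf\{\log T_k:\beta_k=\beta\}$. By the Gumbel-max construction [11], the minimizer of $L_A+f$ is an exact posterior sample. Hence some realization of $f$ has error at most $2\,\mathrm{mmse}_p$.

**Remark 3 (Other losses).** The proof needs only two properties of the loss used for fitting: $\ell'$ is Lipschitz, and $\ell'(t\,\cdot)$ is not a multiple of $\chi_\tau$ for any $t,\tau>0$. The losses with derivative $-\chi_\tau$ are those constructed in [1, 2]. Up to scaling, no other margin loss with Lipschitz derivative escapes Theorem 1.

### 3.3 Estimation and prediction error

Call $\hat\beta$ a *tuned RLR estimator with $N$ candidates* if there are regularizers $f_1,\dots,f_N$ such that $\hat\beta\in\bigcup_k\mathcal P_{f_k}$ almost surely. Both $k$ and $\lambda$ may be chosen from the data in any way.

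**Corollary 1.** *There is $\varepsilon=\varepsilon(\Pi,\delta)>0$ such that, for all large $p$, every tuned RLR estimator with at most $e^{\varepsilon p}$ candidates has $\mathrm{MSE}(\hat\beta)\ge\mathrm{mmse}_p+\varepsilon$.*

*Proof.* By (6) below, $c\le|\bar\beta|/\sqrt p\le C$ with probability tending to one. For a suitable $K$ and a small $\varepsilon'$, the bound $|\hat\beta-\bar\beta|\le\varepsilon'\sqrt p$ then implies the norm and angle conditions of Theorem 1. By a union bound over the candidates, this bound holds with vanishing probability. Now use $\mathrm{MSE}(\hat\beta)=\mathrm{mmse}_p+\mathbb E|\hat\beta-\bar\beta|^2/p$. ∎

**Corollary 2.** *There is $\varepsilon=\varepsilon(\Pi,\delta,K)>0$ with the following property for all large $p$. If a tuned RLR estimator has at most $e^{\varepsilon p}$ candidates and satisfies $K^{-1}\le|\hat\beta|/\sqrt p\le K$, then the classifier $\mathbf 1\{x^T\hat\beta>0\}$ has test error at least $\varepsilon$ above that of the Bayes classifier trained on the same data.*

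*Proof.* Let $P$ be the posterior probability that a new point $x$ has label one. The excess error is $\mathbb E[(1-2P)\,\mathrm{sign}(x^T\hat\beta)]_+$. By Lemmas 2 and 4 below, $P-\exp J_\tau(x^T\bar\beta)\to0$ in probability, with $\tau\in[0,\kappa^2]$. The function $2e^{J_\tau}-1$ is odd and strictly increasing. So the excess is bounded below once $|\bar\beta|/\sqrt p$ and $\angle(\hat\beta,\bar\beta)$ are, and this follows from (6) and Theorem 1. ∎

These results apply to the sparse prior of [15] with any penalty, including $\ell_1$, $\ell_0$, SCAD and MCP. They also apply to maximum a posteriori estimation over a finite alphabet.

## 4 RLR with $\ell_2^2$-regularization

We now identify the best regularizer for a Gaussian prior. We use the following known result for $f(\beta)=|\beta|^2/2$ ([15, Theorem 2]; see also [10, Theorems 1 and 2]). Let $\psi(w)$ solve $\psi=\rho'(-w-\gamma\psi)$, and evaluate $\psi$ and $\psi'$ at $w=mV+\sigma Z$. For $\lambda>0$, the system
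$$\sigma^2=\delta\gamma^2\,\mathbb E\psi^2,\qquad \frac1{\delta\gamma}=\lambda-\mathbb E\psi',\qquad \lambda m=\mathbb E[V\psi]\tag{3}$$
has a unique solution with $\sigma,\gamma>0$. The component of $\hat\beta/\sqrt p$ along $\beta^*$ converges in probability to $m$, and the norm of its orthogonal component converges to $\sigma$. System (3) is the system of [15] with $m=\kappa\alpha$, after one Gaussian integration by parts. The limiting ridge error is therefore
$$\mathcal E(\lambda)=(m-\kappa)^2+\sigma^2.$$

**Theorem 2.** *Let $\Pi=\mathcal N(0,\kappa^2)$. There is $\delta_0(\kappa)$ such that the following holds for each fixed $\delta\ge\delta_0$. The function $\mathcal E$ attains its minimum at some $\lambda_*>0$. Let $\beta^\circ$ be the ridge estimate with parameter $\lambda_*$. Then every solution $\hat\beta$ of (1), for any regularizer and any deterministic $\lambda$, satisfies*
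$$\mathrm{MSE}(\hat\beta)\ \ge\ \mathcal E(\lambda_*)+\frac1{2p}\,\mathbb E|\hat\beta-\beta^\circ|^2-o(1),\tag{4}$$
*where $o(1)$ does not depend on $f$, $\lambda$ or $\hat\beta$. In particular,*
$$\lim_{p\to\infty}\ \inf_f\ \mathrm{MSE}(\hat\beta)=\min_{\lambda>0}\mathcal E(\lambda).$$

The proof is in Appendix C. By Corollary 1, this limit is strictly larger than $\limsup_p\mathrm{mmse}_p$.

### 4.1 Unstructured case

The proof uses the prior only through rotation invariance and the convergence $|\beta^*|/\sqrt p\to\kappa$. It therefore applies to the uniform prior on the sphere of radius $\kappa\sqrt p$. The risk of ridge is constant on that sphere. So for $\delta\ge\delta_0$ we obtain a statement that involves no prior:
$$\lim_{p\to\infty}\ \inf_f\ \sup_{|\beta^*|=\kappa\sqrt p}\ \frac1p\,\mathbb E|\hat\beta-\beta^*|^2=\min_{\lambda>0}\mathcal E(\lambda).$$

## 5 Conclusion and Future Directions

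In the proportional regime, no choice of penalty makes logistic regression Bayes-optimal. Among penalized estimators, one must change the loss or let the penalty depend on the data. For unstructured signals and enough samples per parameter, ridge already achieves everything that a penalty can.

Our constants $\varepsilon$ and $\delta_0$ are not explicit, and the experiments in [2] suggest that the gap can be numerically small. We have not determined the best regularizer for $\delta<\delta_0$ or for structured priors. In those cases we know only that the best error lies between $\mathrm{mmse}_p+\varepsilon$ and $2\,\mathrm{mmse}_p$.

# Appendix

## A Useful Mathematical Tools

Write $\theta=\beta/\sqrt p$, and likewise $\theta^*$, $\bar\theta$ and $\hat\theta$. Given $\theta^*$, the rows $a_i$ are i.i.d. with density $2\rho'(a^T\theta^*)$ relative to $\mathcal N(0,I_p)$. The labels are independent of $(A,\theta^*)$. We condition on them and on any auxiliary randomness, so that every estimator is a function of $A$. We absorb the factor $n\lambda/p$ into $f$. For an orthogonal matrix $O$, let $O\cdot A$ have rows $Oa_i$, so that $L_{O\cdot A}(O\beta)=L_A(\beta)$.

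The first lemma is the cyclic monotonicity condition of [13].

**Lemma 1.** *Let $\hat\beta(A)$ minimize $L_A+f$, and put $\Gamma(A,A')=L_{A'}(\hat\beta(A))-L_A(\hat\beta(A))$.*

*(a) $\Gamma(A,A')+\Gamma(A',A)\ge0$.*

*(b) If $A'$ has the same law as $A$ and $\Gamma(A,A')$ is integrable, then $\mathbb E\,\Gamma(A,A')\ge0$.*

*Proof.* The minimum value $U$ satisfies $U(A')-U(A)\le\Gamma(A,A')$, which gives (a). Let $U_N$ be $U$ clipped to $[-N,N]$. Then $U_N(A')-U_N(A)$ has mean zero and is at most $\Gamma_+$. Fatou's lemma as $N\to\infty$ gives (b). ∎

For random probability measures, $\mu_p\approx\mu_p'$ means that their bounded-Lipschitz distance tends to zero in probability. The next lemma is a form of the projection theorem of [7].

**Lemma 2.** *Let $\nu_p$ be a random law with mean $\bar z$ and covariance $\Sigma$. Suppose that $|z|^2$ converges to a constant in $L^2(\mathbb E\nu_p)$, and that $\|\Sigma\|_F\to0$ in probability. Let $g_1,g_2$ be independent standard Gaussian vectors, independent of $\nu_p$. Then the law of $(g_1^Tz,g_2^Tz)$ under $\nu_p$ is*
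$$\approx\mathcal N(g_1^T\bar z,\operatorname{tr}\Sigma)\otimes\mathcal N(g_2^T\bar z,\operatorname{tr}\Sigma).$$

*Proof.* For independent samples $z,z'$ from $\nu_p$, the variables $\bar z^T(z-\bar z)$ and $(z-\bar z)^T(z'-\bar z)$ have second moments $\bar z^T\Sigma\bar z$ and $\|\Sigma\|_F^2$. Hence $|z-\bar z|^2-\operatorname{tr}\Sigma$ and $|z-z'|^2-2\operatorname{tr}\Sigma$ tend to zero in probability.

Let $\varphi(t)$ be the characteristic function of the centered pair under $\nu_p$. Averaging over $g_1,g_2$ gives
$$\mathbb E_g\varphi=\int e^{-|t|^2|z-\bar z|^2/2}d\nu_p,\qquad \mathbb E_g|\varphi|^2=\iint e^{-|t|^2|z-z'|^2/2}d\nu_p\,d\nu_p.$$
Thus $\varphi(t)-e^{-|t|^2\operatorname{tr}\Sigma/2}\to0$ in probability for each $t$. ∎

We also note that, by Cauchy–Schwarz, reweighting $\nu_p$ by a probability density $W$ moves its mean by at most
$$\|\Sigma\|^{1/2}\Big(\int W^2d\nu_p\Big)^{1/2}.\tag{5}$$

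**Lemma 3.** *The function $\chi_\tau:\mathbb R\to(0,1)$ is well defined, non-increasing and $\frac14$-Lipschitz. It is continuous in $\tau$ for the uniform norm. For $\tau,t>0$, the functions $\chi_\tau$ and $\rho'(-t\,\cdot)$ are linearly independent.*

*Proof.* We have $\chi_0(u)=\rho'(-u)$. For $\tau>0$, let $\pi_{\omega,\tau}$ be the law proportional to $\rho'(z)\mathcal N(\omega,\tau)(dz)$. Its mean is $\omega+\tau J_\tau'$ and its variance is $\tau(1+\tau J_\tau'')$. The mean of $\rho'(-z)$ under it is $J_\tau'$.

Its negative log-density has second derivative in $[1/\tau,1/\tau+1/4]$. By the Cramér–Rao and Brascamp–Lieb inequalities, the variance lies in $[(1/\tau+1/4)^{-1},\tau]$. So $-1/(4+\tau)\le J_\tau''\le0$, and
$$\chi_\tau'=\frac{J_\tau''}{1+\tau J_\tau''}\in[-1/4,0].$$

By dominated convergence, $\chi_\tau(u)\to1$ as $u\to-\infty$, and $\chi_\tau(u)\sim e^{\tau/2}e^{-u}$ as $u\to+\infty$. Monotonicity and these limits upgrade pointwise continuity in $\tau$ to uniform continuity. If $\chi_\tau=k\rho'(-t\,\cdot)$, the left tail forces $k=1$. The right tail then forces $t=1$ and $\tau=0$. ∎

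## B Proof of Theorem 1

The proof has three steps.

1. We establish the equations (2).
2. We deduce that many swaps of coordinates lower the loss of the posterior mean.
3. We show that a regularized estimate rarely has this property.

### B.1 The equations for the posterior mean

Brackets $\langle\cdot\rangle$ and $\operatorname{Cov}$ refer to the posterior. For a posterior sample $\theta$, the pair $(A,\theta)$ has the law of $(A,\theta^*)$. We call this the Bayes identity. Define
$$v(\theta)=\rho'(-A\theta),\qquad \bar v=\langle v(\theta)\rangle,\qquad u=A\bar\theta,$$
$$\tau=(\kappa^2-|\bar\theta|^2)_+,\qquad r=|\bar v|^2/p,\qquad \xi=A^T\bar v/\sqrt p+r\bar\beta.$$
Note that $\tau=\operatorname{tr}\operatorname{Cov}(\theta)+o_P(1)$. Lemmas 4 and 5 use the prior only through the convergence $|\theta^*|\to\kappa$ in every $L^q$.

**Lemma 4.** *$\|\operatorname{Cov}(\theta)\|_F\to0$ in probability.*

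*Proof.* Put $q(\theta)=\frac1n\sum_iv_i(\theta)$ and $\mathcal D_j=n^{-1/2}\sum_i\partial/\partial A_{ij}$. Then $\mathcal D_j\bar\theta=\sqrt n\operatorname{Cov}(\theta,q(\theta)\theta_j)$. For $F=|\theta^*-\bar\theta|^2$ we get
$$\sum_j\mathcal D_j^2F=2n\|\operatorname{Cov}(\theta,q\theta)\|_F^2-2(\theta^*-\bar\theta)^T\sum_j\mathcal D_j^2\bar\theta.$$
The last term has mean zero, because $\mathcal D_j^2\bar\theta$ is a function of $A$.

Now integrate by parts twice, given $\theta^*$. All terms are integrable, since derivatives of $\bar\theta$ are bounded by posterior moments. With the row scores $s_i=-a_i+\rho'(-a_i^T\theta^*)\theta^*$, we obtain $\mathbb E\sum_j\mathcal D_j^2F=\mathbb E[FT]$, where
$$T=\frac1n\sum_{i\ne l}s_i^Ts_l+\frac1n\sum_i\big(|s_i|^2+\operatorname{div}s_i\big).$$
Given $\theta^*$, the $s_i$ are independent and centered, with covariance at most $I+\theta^*\theta^{*T}/4$. The terms of the second sum are centered, with variance at most $C(p+|\theta^*|^4)$. Hence $\mathbb ET^2\le Cp$. Since $\mathbb EF^2\le C$,
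$$\mathbb E\|\operatorname{Cov}(\theta,q\theta)\|_F^2\le C\sqrt p/n.$$

By the Bayes identity, $q(\theta)\to q_0=\mathbb E\rho'(-\kappa V)>0$ in probability. Finally,
$$\|\operatorname{Cov}(\theta,(q-q_0)\theta)\|_F^2\le\langle|\theta|^2\rangle\langle(q-q_0)^2|\theta|^2\rangle\to0$$
in probability, and the claim follows. ∎

Let $\mu_\tau$ be the law of $\omega+\tau J_\tau'(\omega)$, where $\omega$ has density $2e^{J_\tau}$ relative to $\mathcal N(0,\kappa^2-\tau)$. It is weakly continuous in $\tau$, and has full support when $\tau<\kappa^2$.

**Lemma 5.** *In probability, $|\bar v-\chi_\tau(u)|^2/n\to0$ and $\|\operatorname{Cov}(v(\theta))\|_F/n\to0$. Moreover, the empirical law of $u_1,\dots,u_n$ is $\approx\mu_\tau$.*

*Proof.* Use the subscript $0$ for the posterior without rows 1 and 2, and put $\omega_l=a_l^T\bar\theta_0$. Given the other rows, $(a_1,a_2)$ has density
$$4\langle\rho'(a_1^T\theta)\rho'(a_2^T\theta)\rangle_0\le4$$
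relative to the standard Gaussian law. So Lemmas 2 and 4 apply. They show that the law of $(a_1^T\theta,a_2^T\theta)$ under $\langle\cdot\rangle_0$ is $\approx\mathcal N(\omega_1,\tau_0)\otimes\mathcal N(\omega_2,\tau_0)$. In particular, the density above equals $4e^{J_{\tau_0}(\omega_1)+J_{\tau_0}(\omega_2)}+o_P(1)$, and is bounded away from zero in probability.

The full posterior is obtained by reweighting with $\rho'(a_1^T\theta)\rho'(a_2^T\theta)$. By (5), $|\bar\theta-\bar\theta_0|\to0$, and so $\tau-\tau_0\to0$. The posterior law of $(a_1^T\theta,a_2^T\theta)$ is therefore $\approx\pi_{\omega_1,\tau}\otimes\pi_{\omega_2,\tau}$. Its second moments are tight. Hence
$$u_l=\omega_l+\tau J_\tau'(\omega_l)+o_P(1),\qquad \bar v_l=J_\tau'(\omega_l)+o_P(1),\qquad\operatorname{Cov}(v_1,v_2)=o_P(1).$$
The first two claims follow, because the rows are exchangeable and $0<v_i<1$.

The formula for the density also shows that, given the other rows, the law of $(u_1,u_2)$ is $\approx\mu_{\tau_0}\otimes\mu_{\tau_0}$. So for bounded Lipschitz $F$, the variables $X_i=F(u_i)-\int F\,d\mu_\tau$ satisfy $\mathbb EX_1X_2\to0$. Thus $\frac1n\sum_iX_i\to0$ in $L^2$, which gives the last claim. ∎

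**Lemma 6.** *In probability, $\bar\beta_1-\eta_r(\xi_1)\to0$ and $\operatorname{Var}(\beta_1\mid A)-\eta_r'(\xi_1)\to0$.*

*Proof.* Let $\mathbb P_0$ be the model in which $\beta_1^*$ is set to zero. Use the subscript $0$ for its posterior. The Kullback–Leibler divergence of the law of $A$ from its law under $\mathbb P_0$ is at most $n\kappa^2/(8p)$. So convergence in $\mathbb P_0$-probability implies convergence in probability. Under $\mathbb P_0$, the first column $g$ of $A$ is standard Gaussian and independent of the other columns.

Write $b=\beta_1$, and let $\theta'$ be $\theta$ with its first entry set to zero. The full posterior is proportional to $W\,\Pi(db)\langle d\theta'\rangle_0$, where
$$\log W=\sum_i\Big[\ell(a_i^T\theta')-\ell\big(a_i^T\theta'+bg_i/\sqrt p\big)\Big].$$
Put $S=g^Tv(\theta')/\sqrt p$ and $\nu=\delta\,\mathbb E\rho''(\kappa Z)$. By the Bayes identity, both $\frac1p\sum_i\ell''(a_i^T\theta')g_i^2$ and $|v(\theta')|^2/p$ tend to $\nu$ under $\mathbb E_0\langle\cdot\rangle_0$. Taylor expansion gives, uniformly for $|b|\le N$,
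$$\log W=bS-\nu b^2/2+o_P(1),\qquad O:=g^Tv(\theta)/\sqrt p=S-\nu b+o_P(1).$$
Convexity of $\ell$ gives $W\le e^{bS}$. So $W$ has bounded moments of every order on $|b|\le N$.

By Lemmas 2 and 5, the law of $S$ under $\langle\cdot\rangle_0$ is $\approx\mathcal N(\bar S,\varsigma)$, where $\bar S=\langle S\rangle_0$ and $\varsigma=\nu-r_0+o_P(1)$. Multiply by $e^{bS-\nu b^2/2}$ and complete the square. Conditionally on $|b|\le N$, the posterior law of $(b,O)$ is then $\approx$ the law described by
$$b\ \propto\ e^{b\bar S-r_0b^2/2}\,\Pi(db),\qquad O\mid b\ \sim\ \mathcal N(\bar S-r_0b,\varsigma),$$
with the same conditioning.

We now let $N\to\infty$ under the true law. The variable $\bar S$ is tight, and $r_0\ge\frac np\langle q\rangle_0^2$ is bounded below. By the Bayes identity, $\mathbb E\langle b^4\rangle\le C$ and $\mathbb E\langle O^2\rangle\le n/(4p)$, since $O$ evaluated at $\theta^*$ is the score for $\beta_1$. So the conditioning can be removed, and the first two moments of $b$ and the mean of $O$ converge. This gives
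$$\bar\beta_1=\eta_{r_0}(\bar S)+o_P(1),\quad \operatorname{Var}(\beta_1\mid A)=\eta_{r_0}'(\bar S)+o_P(1),\quad\langle O\rangle=\bar S-r_0\bar\beta_1+o_P(1).$$

Finally, $|v(\theta)-v(\theta')|\le|b||g|/\sqrt p$. With the same truncation, (5) and Lemma 5 give $|\bar v-\bar v_0|=o_P(\sqrt p)$. Hence $r-r_0\to0$, and $\xi_1=\langle O\rangle+r\bar\beta_1=\bar S+o_P(1)$. ∎

It follows that, with probability tending to one,
$$\|A\|\le C\sqrt p,\qquad c\le|\bar\theta|\le C,\qquad c\le r\le C,\qquad c\le\tau\le\kappa^2-c.\tag{6}$$
Only the lower bounds on $|\bar\theta|$, $r$ and $\tau$ need an argument.

- The Bayes identity gives $\frac1n\sum_ia_i^T\bar\theta\to\kappa\,\mathbb EV>0$, while $|\frac1n\sum_ia_i|\le C$. This bounds $|\bar\theta|$ below.
- We have $r\ge\frac np\langle q\rangle^2$.
- Since $|\xi|\le C\sqrt p$, half of the $\xi_j$ lie in a fixed interval. Lemma 6 and the exchangeability of the columns then bound $\operatorname{tr}\operatorname{Cov}(\theta)$, and hence $\tau$, below.

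### B.2 Swaps that lower the loss

**Lemma 7.** *For every $K\ge1$ there is $\varepsilon_1>0$ such that the following holds with probability tending to one. For every $t\in[1/K,K]$ there are $\lceil\varepsilon_1p\rceil$ disjoint transpositions such that the product $B$ of any $d$ of them satisfies*
$$L_A(tB\bar\beta)\le L_A(t\bar\beta)-\varepsilon_1d.$$

*Proof.* Let $s>0$ be small and put $\varepsilon_1=s^2$. The constants $C,c$ below do not depend on $s$. Write $w=\rho'(-tu)$. With probability tending to one, (6) holds together with the following properties.

(i) $|\bar v-\chi_\tau(u)|\le s\sqrt p$, and $|\bar\beta_j-\eta_r(\xi_j)|\le s$ for all but $p/100$ indices.

(ii) For all $t\in[1/K,K]$, the Gram matrix of $\chi_\tau(u)$ and $w$ is at least $cpI_2$.

Property (i) follows from Lemmas 5 and 6. For (ii), Lemma 5 lets us replace the empirical law of $u$ by $\mu_\tau$. The resulting Gram matrix is positive definite by Lemma 3, and it is continuous on the compact range of $(\tau,t)$.

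*Inverted pairs.* By (6), the Hessian of $\beta\mapsto L_A(t\beta)$ is bounded by a constant $\Lambda$. Its gradient at $\bar\beta$ is $-tA^Tw/\sqrt p$. Put
$$Y=\Lambda\bar\beta+tA^Tw/\sqrt p.$$
For a product $B$ of disjoint transpositions $(j\,k)$, Taylor's formula gives
$$L_A(tB\bar\beta)-L_A(t\bar\beta)\le\sum_{(j\,k)}(\bar\beta_j-\bar\beta_k)(Y_j-Y_k).$$
Call a pair *inverted* if its term is at most $-s^2$. It suffices to find $s^2p$ disjoint inverted pairs. Suppose that, for some $t$, a maximal disjoint family has fewer.

*The coordinates lie near a curve.* Remove the indices in this family and the exceptional indices in (i). Also remove those for which $|\bar\beta_j|$, $|\xi_j|$ or $|Y_j|$ exceeds a large constant. All three vectors have norm at most $C\sqrt p$. So a set $\mathcal J$ of at least $0.9p$ indices remains, and it contains no inverted pair.

Suppose that $j,k\in\mathcal J$, and that $\bar\beta_j+Y_j$ and $\bar\beta_k+Y_k$ differ by at most $s$. Then
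$$(\bar\beta_j-\bar\beta_k)^2+(Y_j-Y_k)^2\le3s^2.$$
Since $\eta_r'$ is bounded below on compact sets, (i) also gives $|\xi_j-\xi_k|\le Cs$. Hence the points
$$\Big(\bar\beta_j,\ \frac{(A^T\bar v)_j}{\sqrt p},\ \frac{(A^Tw)_j}{\sqrt p}\Big),\qquad j\in\mathcal J,$$
are covered by $C/s$ balls of radius $Cs$, with centers in a bounded part of $s\mathbb Z^3$.

*Counting.* We record the following information.

- The set $\mathcal J$, for which there are at most $2^p$ choices.
- The centers, and net points $\tau^0,t^0$ with $\|\chi_\tau-\chi_{\tau^0}\|_\infty\le s$ and $|t-t^0|\le s$. The number of choices is a constant $C_s$ independent of $p$.
- The ball containing each of the points, with at most $(C/s)^{|\mathcal J|}$ choices.
- The other entries of $\bar\beta$ rounded to $s\mathbb Z$, with at most $C^ps^{-(p-|\mathcal J|)}$ choices by a volume bound.

This yields a deterministic list of at most $C_s(C/s)^p$ tuples $(\mathcal J,\tau^0,t^0,\beta^0,G^0)$, with $G^0\in\mathbb R^{\mathcal J\times2}$. One of them satisfies $|\bar\beta-\beta^0|\le Cs\sqrt p$, and its $G^0$ is within $Cs\sqrt p$ of $(A^T[\bar v,w])_{\mathcal J}/\sqrt p$ in Frobenius norm.

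For that tuple put $u^0=A\beta^0/\sqrt p$, and form the $n\times2$ matrix $W^0=[\chi_{\tau^0}(u^0),\rho'(-t^0u^0)]$. By (6), (i), (ii) and Lipschitz continuity, for small $s$,
$$W^{0T}W^0\succeq\tfrac c2\,pI_2,\qquad\big\|(A^TW^0)_{\mathcal J}/\sqrt p-G^0\big\|_F\le Cs\sqrt p.\tag{7}$$

*Union bound.* Fix a tuple, and first let $A$ be standard Gaussian. Condition on $u^0$, which determines $W^0$. Project the two columns of $A^TW^0/\sqrt p$ onto $\mathbb R^{\mathcal J}\cap(\beta^0)^\perp$. The result is a Gaussian vector of dimension at least $1.8p-2$. When the first part of (7) holds, its covariance is at least $(c/2)I$. So (7) has probability at most $(Cs)^{1.8p-2}$.

The true law of $A$ has density at most $2^n$ relative to the Gaussian law. Summing over the list gives the bound
$$2^nC_s(C/s)^p(Cs)^{1.8p-2},$$
which tends to zero if $s$ is a sufficiently small constant. ∎

### B.3 Comparing permuted datasets

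Under (6), the norm condition of Theorem 1 places $|\hat\beta|/|\bar\beta|$ in an interval $[1/K',K']$. Let $\mathcal G_p$ be the event that (6) and the conclusion of Lemma 7 for $K'$ both hold. It is invariant under permutations of the columns. On it, $L_A$ is $C\sqrt p$-Lipschitz.

Choose $\varepsilon_2>0$ with $2C\varepsilon_2<\varepsilon_1^2/4$. For small $\varepsilon$, the event in Theorem 1 is covered by a bounded number of the events
$$E_t=\mathcal G_p\cap\{\hat\beta\in\mathcal P_f,\ |\hat\beta-t\bar\beta|\le\varepsilon_2\sqrt p\}.$$

Fix $t$ and $A\in\mathcal G_p$, with posterior mean $\bar\beta$. The $N=\lceil\varepsilon_1p\rceil$ transpositions of Lemma 7 generate a group $\mathcal B(A)\cong\{0,1\}^N$. Fix a permutation $P$, and put $A_B=PB\cdot A$ for $B\in\mathcal B(A)$. The posterior mean for $A_B$ is $PB\bar\beta$.

Suppose that $A_B$ and $A_{B'}$ both lie in $E_t$, and that $B$ and $B'$ differ in more than $N/4$ transpositions. Let $\hat\beta_B$ and $\hat\beta_{B'}$ be the two estimates. Then
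$$\begin{aligned}
L_{A_B}(\hat\beta_{B'})&\le L_A(tBB'\bar\beta)+C\varepsilon_2p\\
&\le L_A(t\bar\beta)-\varepsilon_1^2p/4+C\varepsilon_2p\\
&\le L_{A_B}(\hat\beta_B)-\varepsilon_1^2p/4+2C\varepsilon_2p\ <\ L_{A_B}(\hat\beta_B).
\end{aligned}$$
Since $\hat\beta_B$ lies on the path for $A_B$, this forces $f(\hat\beta_{B'})>f(\hat\beta_B)$. Exchanging $B$ and $B'$ gives the opposite inequality, a contradiction.

Thus $\{B:A_B\in E_t\}$ lies in a Hamming ball of radius $N/4$. By Hoeffding's inequality, it is at most a fraction $e^{-N/8}$ of $\mathcal B(A)$.

Now draw $A$ from the model. Draw $P$ uniformly from all permutations and $B$ uniformly from $\mathcal B(A)$, taking $B=I$ outside $\mathcal G_p$. Then $PB$ is uniform and independent of $A$, so $A_B$ has the law of $A$. Hence $\mathbb P(E_t)\le e^{-N/8}$. Summing over $t$ and decreasing $\varepsilon$ proves Theorem 1. ∎

## C Proof of Theorem 2

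We regard $L_A$ and $f$ as functions of $\theta$. In this section $C$ and $c$ depend only on $\kappa$, and $\delta$ is fixed and large. We may assume that $\mathbb E|\hat\theta|^2<\infty$.

### C.1 The ridge estimate

**Lemma 8.** *For large $\delta$, the function $\mathcal E$ is smooth near a critical point $\lambda_*\asymp1/\delta$. At this point $|m-\kappa|\le C/\delta$ and $\sigma^2\asymp1/\delta$.*

*Proof.* Put $t=1/\delta$, $\gamma=t\tilde\gamma$ and $\sigma^2=t\tilde s$. System (3) becomes
$$\tilde s=\tilde\gamma^2\mathbb E\psi^2,\qquad1/\tilde\gamma=\lambda-\mathbb E\psi',\qquad\lambda m=\mathbb E[V\psi].$$
The expectations are smooth in $(m,\sigma^2,\gamma)$ up to the boundary $\sigma^2=\gamma=0$. Define the positive numbers
$$I_0=\mathbb E\rho''(\kappa Z),\qquad I_1=\mathbb E[Z^2\rho''(\kappa Z)],\qquad I_2=-\tfrac12\mathbb E[Z\rho'''(\kappa Z)].$$
At $(m,\sigma^2,\gamma)=(\kappa,0,0)$, the gradient of $\mathbb E[V\psi]$ is $(-I_1,I_2,0)$. There we also have $\partial_m\mathbb E\psi^2=0$ and $\partial_m\mathbb E\psi'=2I_2$.

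At $t=\lambda=0$, the system has the solution $m=\kappa$, $\tilde\gamma=\tilde s=1/I_0$, with a triangular invertible Jacobian. The implicit function theorem gives a smooth solution nearby, with
$$m=\kappa+\frac{I_2t/I_0-\kappa\lambda}{I_1}+O(t^2+\lambda^2),\qquad\partial_\lambda\tilde s\big|_{0}=-\frac2{I_0^2}\Big(1+\frac{2\kappa I_2}{I_1}\Big).$$
Since $\mathcal E=(m-\kappa)^2+t\tilde s$, we get
$$\partial_\lambda\mathcal E=2(\kappa/I_1)^2\lambda-c_1t+O(t^2+\lambda^2)$$
with $c_1>0$. A second use of the implicit function theorem gives $\lambda_*$. ∎

Let $\theta^\circ$ minimize $R_A(\theta)=L_A(\theta)+n\lambda_*|\theta|^2/2$. Define
$$u=A\theta^\circ,\qquad v=\rho'(-u),\qquad D=\operatorname{diag}\ell''(u),\qquad H=A^TDA+n\lambda_*I,$$
$$\Delta=\theta^*-\theta^\circ,\qquad z=H^{-1}\Delta.$$
Almost surely $\theta^\circ$ is not parallel to $\theta^*$. Let $Q$ project onto $\{\theta^*,\theta^\circ\}^\perp$, and put $\varrho_i=1+|(I-Q)a_i|$. Let $\mathcal G$ be the event on which
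$$\begin{gathered}
\|A\|\le3\sqrt n,\qquad\max_i|a_i|\le2\sqrt p,\qquad|\Delta|\le C\delta^{-1/2},\qquad\kappa/2\le|\theta^\circ|\le2\kappa,\\
|v|^2\ge cn,\qquad H\succeq cnI,\qquad\textstyle\sum_i\varrho_i^4\le Cn.
\end{gathered}\tag{8}$$
This event is rotation invariant, and $n|z|\le C\delta^{-1/2}$ on it.

We claim that $\mathbb P(\mathcal G)\to1$. The first line of (8) follows from Gaussian concentration, (3) and Lemma 8. It implies that half of the $|u_i|$ are at most $9\kappa$, which bounds $|v|$ below.

For $|\theta|\le3\kappa$ and a unit vector $e$, the set $\{a:|a^T\theta|\le9\kappa,\ |a^Te|\ge1/2\}$ has probability at least $0.6$. These sets have VC dimension $O(p)$. So for large $\delta$, with probability tending to one, each of them contains at least $n/2$ rows. Hence $R_A$ is $cn$-strongly convex on the ball of radius $3\kappa$, even after one or two rows are deleted. This bounds $H$ below.

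It also gives $|\theta^\circ-\theta^{(i)}|\le C\sqrt p/n$, where $\theta^{(i)}$ is the fit without row $i$. Let the subscript $\perp$ denote projection orthogonal to $\theta^*$. Then $Z_i=a_i^T\theta^{(i)}_\perp/|\theta^{(i)}_\perp|$ is standard normal. Since $|\theta^\circ_\perp|\to\sigma\asymp\delta^{-1/2}$, we obtain
$$\varrho_i\le C+|a_i^T\theta^*|/|\theta^*|+2|Z_i|.$$
Deleting both rows 1 and 2 from the fits changes $Z_1$ and $Z_2$ by $o_P(1)$, so they are asymptotically independent. Thus $\frac1n\sum_iZ_i^4\to3$ in probability, and the claim follows.

### C.2 Resampling one observation

For a minimizer $\hat\theta$ of $L_A+f$, put
$$h=\hat\theta-\theta^\circ,\qquad d=Ah,\qquad B_i(x)=\ell(u_i+x)-\ell(u_i)-\ell'(u_i)x.$$
Since $|\ell'''|\le\ell''$, Taylor's formula gives $|\ell'(u_i+x)-\ell'(u_i)-\ell''(u_i)x|\le B_i(x)$. Using $\nabla R_A(\theta^\circ)=0$ and $Hz=\Delta$, we get
$$\big|z^T\nabla R_A(\hat\theta)-\Delta^Th\big|\le\sum_i|a_i^Tz|\,B_i(d_i).\tag{9}$$
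The next lemma shows that no regularizer can concentrate $d$ on the rows where $|a_i^Tz|$ is large.

**Lemma 9.** *For every regularizer,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i|a_i^Tz|\,B_i(d_i)\Big]\le C\delta^{-1/2}\,\mathbb E|h|^2.$$

*Proof.* Fix $\theta^*$ and $i$. Let $b$ be the unit vector in the direction of $e_i-v_iv/|v|^2$, so that $b\perp v$. Let $g\sim\mathcal N(0,I_p)$ be independent of $A$. Define
$$k=Qg-QA^Tb,\qquad A'=A+bk^T,\qquad T(A,g)=(A',g-k).$$
The map $T$ leaves $A(I-Q)$ and $A^Tv$ unchanged. It therefore preserves $\theta^\circ,u,v,Q,b$ and all the $\varrho_l$, and it is an involution. Primes denote quantities computed from $A'$.

*Step 1: $T$ preserves the law of $(A,g)$ weighted by $1/\det H$.* This determinant also appears in the conditional law found by Bellec [5].

For a fixed $\theta$ not parallel to $\theta^*$, define $T_\theta$ as above with $\theta$ in place of $\theta^\circ$. Given $A(I-Q)$, the map $T_\theta$ exchanges the independent Gaussian vectors $QA^Tb$ and $Qg$. So it preserves the law of $(A,g)$. It also preserves $\nabla R_A(\theta)$. Hence, for bounded continuous $F$ and any probability density $\varphi$,
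$$\int\mathbb E\big[\varphi(\nabla R_A(\theta))\,(F-F\circ T_\theta)\big]\,d\theta=0.$$
Change variables from $\theta$ to $\nabla R_A(\theta)$. The Jacobian is at least $(n\lambda_*)^p$. Letting $\varphi$ concentrate at zero, dominated convergence gives $\mathbb E[(F-F\circ T)/\det H]=0$.

*Step 2: a weighted inequality.* Put
$$w=|a_i^Tz|\,\mathbf 1_{\mathcal G}\,\mathbf 1\{|Qg|\le2\sqrt p\},\qquad\omega=\min\Big(1,\frac{\det H'}{\det H}\Big)(w+w\circ T).$$
The function $\omega\det H$ is $T$-invariant. So Step 1 and Lemma 1(a) give
$$\mathbb E[\omega\,\Gamma(A,A')]\ge0.\tag{10}$$

Where $\omega\ne0$, one of $A,A'$ satisfies (8), and
$$|b-e_i|\le C/\sqrt n,\qquad|b_i-1|\le C/n,\qquad|k|\le C\sqrt p.$$
Consequently $(1-C\delta^{-1/2})H\preceq H'\preceq(1+C\delta^{-1/2})H$. Both matrices $A$ and $A'$ then satisfy (8) with adjusted constants. Since $H'-H$ has rank at most two, $\det H'\ge\frac12\det H$ for large $\delta$. Thus $\omega\ge w/2$.

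*Step 3: bounds where $\omega\ne0$.* For $y\in\mathbb R^p$, put $N(y)=|g^TQy|+\varrho_i|y|$. Since $|A^Tb-a_i|\le C$, we have
$$|k^Ty+a_i^Ty|\le CN(y),\qquad|a_i'^Ty|\le CN(y).\tag{11}$$

Because $b\perp v$, the linear terms in $\Gamma$ cancel:
$$\Gamma(A,A')=\sum_l\big[B_l(d_l+b_lk^Th)-B_l(d_l)\big].$$
By (11), the term $l=i$ is at most $-B_i(d_i)+CN(h)^2$. Since $|B_l'(x)|\le|x|/4$ and $|d|\le C\sqrt n|h|$, the other terms sum to at most $C|h||k^Th|+C(k^Th)^2/n$. Therefore
$$\Gamma(A,A')\le-B_i(d_i)+C\big(N(h)^2+|h||d_i|\big).\tag{12}$$

To bound $\omega$, note that
$$z'-z=-H'^{-1}\big[A'^TDb\,(k^Tz)+k\,(b^TDAz)\big].$$
Here $|a_i'|$, $|k|$ and $|A'^TDb|$ are at most $C\sqrt p$. Also $\|H'^{-1}\|\le C/n$ and $|b^TDAz|\le|a_i^Tz|+C|z|$. Together with (11), this gives
$$\omega\le|a_i^Tz|+|a_i'^Tz'|\le C\big(|a_i^Tz|+N(z)\big).\tag{13}$$

*Step 4: summing over $i$.* Let $\mathcal G'$ be the event (8) with the adjusted constants. Combine (10), (12) and (13), and integrate over $g$:
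$$\mathbb E\big[\mathbf 1_{\mathcal G}|a_i^Tz|B_i(d_i)\big]\le C\,\mathbb E\Big[\mathbf 1_{\mathcal G'}\big(|a_i^Tz|+\varrho_i|z|\big)\big(\varrho_i^2|h|^2+|h||d_i|\big)\Big].$$
By Cauchy–Schwarz, the sum over $i$ of the right-hand integrands is at most $Cn|z||h|^2\mathbf 1_{\mathcal G'}\le C\delta^{-1/2}|h|^2$. ∎

The choice of $\lambda_*$ enters through the following lemma.

**Lemma 10.** *The bounded variable $\zeta=n|z^T\theta^\circ|\mathbf 1_{\mathcal G}$ tends to zero in probability.*

*Proof.* Take $\hat\theta$ to be the ridge estimate with parameter $\lambda_*+s$, for a small $s>0$. Comparison with $\theta=0$ gives $|\hat\theta|\le C_\delta$. Since $\nabla R_A(\hat\theta)=-ns\hat\theta$, strong convexity gives $|h|\le C_\delta s$.

The difference $|\hat\theta-\theta^*|^2-|\Delta|^2=|h|^2-2\Delta^Th$ converges in probability to $\mathcal E(\lambda_*+s)-\mathcal E(\lambda_*)=O(s^2)$. So $\limsup_p\mathbb E[\mathbf 1_{\mathcal G}|\Delta^Th|]\le C_\delta s^2$. By (9) and Lemma 9,
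$$\limsup_p\,\mathbb E\big[\mathbf 1_{\mathcal G}\,ns|z^T\hat\theta|\big]\le C_\delta s^2.$$
Hence $\limsup_p\mathbb E\zeta\le C_\delta s$. Let $s\to0$. ∎

### C.3 Rotating the data

Return to an arbitrary regularizer. Define the skew-symmetric matrix
$$S=\mathbf 1_{\mathcal G}\,\frac{z\theta^{\circ T}-\theta^\circ z^T}{|\theta^\circ|^2},\qquad n\|S\|\le C\delta^{-1/2}.$$
Rotating $(A,\theta^*)$ by $O$ replaces $S$ by $OSO^T$. Taking $O$ to be an independent Haar matrix, we see that $e^{sS}\cdot A$ has the law of $Oe^{sS}\cdot A$. This is the law of $A$, because $Oe^{sS}$ is Haar and independent of $(A,\theta^*)$.

By Lemma 1(b), $\mathbb E[L_A(e^{-sS}\hat\theta)-L_A(\hat\theta)]\ge0$ for every real $s$. Differentiate at $s=0$, which dominated convergence permits, and use $\hat\theta^TS\hat\theta=0$. This gives
$$\mathbb E\big[\nabla R_A(\hat\theta)^TS\hat\theta\big]=0.$$
On $\mathcal G$ we have $|\nabla R_A(\hat\theta)|\le Cn|h|$ and
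$$S\hat\theta=z-\frac{z^T\theta^\circ}{|\theta^\circ|^2}\theta^\circ+Sh.$$
Together with (9) and Lemma 9, these give
$$\big|\mathbb E[\mathbf 1_{\mathcal G}\,\Delta^Th]\big|\le C\delta^{-1/2}\,\mathbb E|h|^2+C\,\mathbb E[\zeta|h|].$$

By Lemma 10, $\mathbb E\zeta^2\to0$. Also $\mathbb E[|\Delta|^2\mathbf 1_{\mathcal G^c}]\to0$, since $|\theta^\circ|\le C_\delta$. Neither quantity involves $f$. By Cauchy–Schwarz,
$$|\mathbb E\,\Delta^Th|\le C\delta^{-1/2}\,\mathbb E|h|^2+o(1)\,(\mathbb E|h|^2)^{1/2}.$$
Choose $\delta_0$ so that $2C\delta_0^{-1/2}\le1/4$. Then
$$\mathrm{MSE}(\hat\beta)=\mathbb E|\Delta|^2+\mathbb E|h|^2-2\,\mathbb E\,\Delta^Th\ \ge\ \mathcal E(\lambda_*)+\tfrac12\,\mathbb E|h|^2-o(1),$$
which is (4). Applying (4) to ridge with any other parameter shows that $\lambda_*$ is a global minimizer of $\mathcal E$. This proves Theorem 2. ∎
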